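# On the rectangular knapsack problem: a randomized approximation scheme with exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**
The rectangular knapsack problem asks for at most $k$ out of $n$ items, each with two nonnegative integer profits, such that the product of the two profit sums is maximal. A 4.5-approximation in time $\mathcal O(n\log n)$ and a fully polynomial time approximation scheme are known. We give a randomized algorithm that, for every $k$ and every $0<\varepsilon\le1$, finds a $(1+\varepsilon)$-approximate solution with probability at least 0.95. Its expected number of arithmetic operations is $\mathcal O(n\log n)+(1/\varepsilon)^{3/4+o(1)}$. We also show that an exponent below $3/4$, with almost linear dependence on $n$, would give an exponent below $3/2$ for a decision version of bounded-difference $(\min,+)$-convolution.

**Keywords** Quadratic knapsack problem · Approximation scheme · Min-plus convolution · Hypervolume

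## 1 Introduction

In the linear knapsack problem, the value of a selection is the sum of the profits of its items. The quadratic knapsack problem also assigns profits to pairs of items, which makes it strongly $\mathcal{NP}$-hard. Schulze et al. (2020) singled out the case of a rank-one profit matrix and a cardinality constraint, the *rectangular knapsack problem*

$$\max\ \{f(S)=a(S)\,b(S)\ :\ S\subseteq\{1,\dots,n\},\ |S|\le k\}.\tag{RKP}$$

Here $a$ and $b$ are nonzero vectors of nonnegative integers, and $a(S)$ stands for $\sum_{i\in S}a_i$. An optimal set maximizes the hypervolume, measured from the origin, in the bi-objective problem with objectives $a(S)$ and $b(S)$.

A feasible set $S$ has *approximation ratio* $\rho$ if $\mathrm{OPT}\le\rho f(S)$. The main theorem of Schulze et al. gives ratio 4.5 in time $\mathcal O(n\log n)$. Bökler et al. (2022) later proved that RKP is $\mathcal{NP}$-hard and has a fully polynomial time approximation scheme (FPTAS). This leaves the question of how much time a given accuracy requires.

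We show that ratio $1+\varepsilon$ can be reached, with probability at least $1-\varepsilon/24$, in expected time

$$\mathcal O(n\log n)+\varepsilon^{-3/4}\,2^{\mathcal O(\sqrt{\log(2/\varepsilon)})}$$

for all $0<\varepsilon\le 1$ (Theorem 1). The bound does not depend on $k$. In particular, expected time $\mathcal O(n\log n)$ suffices for the ratio $1+n^{-1.33}$. Throughout, an arithmetic operation, comparison or rounding on rationals of polynomial encoding length counts as one step.

Section 2 discusses earlier work. In Sect. 3, RKP is rewritten as the minimization of a linear cost plus a smooth penalty. Section 4 shows how to merge two lists of partial solutions under such a penalty. Section 5 presents the algorithm, its analysis and a reduction from convolution. Section 6 lists open questions.

## 2 Knapsack problems and convolutions

Approximation schemes for products of linear functions are available in more general settings (Mittal and Schulz 2013; Elbassioni and Nguyen 2014). For RKP itself, the closest work is that of Bökler et al. (2022), who also give a pseudo-polynomial algorithm. For orientation, rounding both profit vectors and running the textbook dynamic program takes time $\mathcal O(nk^3/\varepsilon^2)$. We know of no published scheme for RKP whose running time is near-linear in $n$ and sublinear in $1/\varepsilon$. Paquete et al. (2022) approach hypervolume scalarizations of the cardinality constrained problem through a continuous relaxation, and we start from a relaxation as well.

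For the linear knapsack problem, the dependence on $\varepsilon$ is governed by $(\min,+)$-convolution. Chi et al. (2022) compute the convolution of two monotone integer sequences with length and entries $\mathcal O(r)$ in expected time $r^{3/2}$ up to logarithmic factors. This covers sequences with bounded differences. Chen et al. (2026) transfer the exponent $3/2$ to knapsack approximation with a slightly relaxed capacity.

We borrow several ideas from this area. Lemma 4 adapts the method of Chi et al., which counts modulo a random prime and refines a list of false matches. Witnesses are recovered by random isolation, as in Bringmann and Cassis (2022). The random tree of Sect. 5 combines the colour coding of Bringmann (2017) with concentration bounds as used by Bringmann and Cassis (2023). Treating sparse and dense sets of partial sums differently is in the spirit of Chen et al. (2024).

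Two further ingredients are developed here. Lemma 5 removes the slopes of a lower envelope of parabolas digit by digit, so that the method of Chi et al. applies although the envelope does not have bounded differences. Lemmas 6 and 7 show that high precision is needed only for a sparse set of partial solutions. This prevents a loss that is polynomial in $k$.

## 3 Rectangular knapsack problems

The cases $k=1$ and $k\ge n$ are trivial, so let $2\le k<n$. As profits are nonnegative, it suffices to consider sets of exactly $k$ items, called $k$-sets.

### 3.1 Geometric interpretation

Let $(\bar a,\bar b)$ maximize the product of the coordinates over the convex hull of the points $(a(S),b(S))$ with $|S|=k$. Then $\bar a\bar b\ge\mathrm{OPT}>0$. The tangent to the hyperbola through this point supports the convex hull. We use coordinates across and along the tangent:

$$s_i=\frac12\Big(\frac{a_i}{\bar a}+\frac{b_i}{\bar b}\Big),\qquad e_i=\frac12\Big(\frac{a_i}{\bar a}-\frac{b_i}{\bar b}\Big).$$

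Then $|e_i|\le s_i$, and every $k$-set satisfies

$$|e(S)|\le s(S)\le1,\qquad f(S)=\bar a\bar b\,\big(s(S)^2-e(S)^2\big).\tag{1}$$

Thus a deviation along the tangent is penalized only quadratically.

### 3.2 Bounds

Let $\lambda$ be the $k$-th largest of the numbers $s_i$. By (1), $\lambda\le1/k$.

**Lemma 1** *The point $(\bar a,\bar b)$ and a $k$-set $T$ with $s(T)=1$ and $|e(T)|\le1/k$ can be computed in time $\mathcal O(n\log n)$. In particular, $(1-k^{-2})\,\bar a\bar b\le f(T)\le\mathrm{OPT}\le\bar a\bar b$.*

***Proof*** The point $(\bar a,\bar b)$ is a convex combination of images of $k$-sets. Their $s$-values average to 1, so they all equal 1, and their $e$-values average to 0. The $k$-sets with $s(S)=1$ consist of all items with $s_i>\lambda$ and a fixed number of items with $s_i=\lambda$. Sort the latter items by $e_i$ and slide a window of this size through them. The value $e(S)$ passes from a nonpositive to a nonnegative number in steps of at most $2\lambda$. One of the windows gives $T$.

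To find $(\bar a,\bar b)$, let $\theta^*=\bar a/\bar b$, and let $S$ be a $k$-set maximizing $a(S)+\theta b(S)$ for some $\theta>0$. Then

$$a(S)+\theta b(S)\ge\bar a+\theta\bar b,\qquad a(S)+\theta^*b(S)\le\bar a+\theta^*\bar b .$$

If $\theta>\theta^*$, it follows that $b(S)\ge\bar b$ and $a(S)\le\bar a$, so $a(S)-\theta b(S)<0$. If $\theta<\theta^*$, this difference is positive. If $\theta=\theta^*$, it equals $2\bar a\,e(S)$, and is thus nonnegative for the maximizer with smallest $b(S)$ and nonpositive for the one with largest $b(S)$. Linear-time selection of these two maximizers therefore compares $\theta$ with $\theta^*$.

Parametric search (Megiddo 1983; Cole 1987) sorts the numbers $a_i+\theta^*b_i$ with $\mathcal O(\log n)$ such tests and $\mathcal O(n\log n)$ further steps. If a test hits $\theta^*$, then $2\bar a=2\theta^*\bar b$ is the sum of the $k$ largest of these numbers. Otherwise only identical items tie, and the $k$ largest items have image $(\bar a,\bar b)$. □

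Let $\omega=\mathrm{OPT}/(\bar a\bar b)\in[3/4,1]$ and $\varphi(x)=\sqrt{\omega+x^2}-\sqrt\omega$. This function is used only in the analysis. Since $\varphi\ge0$ and $\varphi''\le2$, we have

$$\varphi(x+h)\le\varphi(x)+\varphi'(x)h+h^2,\qquad\varphi'(x)^2\le4\varphi(x),\tag{2}$$

where the second inequality is the case $h=-\varphi'(x)/2$ of the first. Moreover,

$$x^2/3\le\varphi(x)\le x^2\qquad\text{for }|x|\le1.\tag{3}$$

Let $\tau$ be the largest integer power of 4 with $\tau\le\varepsilon/24$, and put $N=\tau^{-1/2}$. We describe solutions by their difference from $T$. Set $c_i=-1$ for $i\in T$ and $c_i=1$ otherwise, and let

$$d_i=c_ie_i,\qquad \ell_i=|s_i-\lambda|+\tau/k,\qquad t=e(T).$$

A set $F$ is *balanced* if $c(F)=0$, that is, if $T\triangle F$ is a $k$-set. In that case $|F|\le2k$, and we define

$$\operatorname{cost}(F)=\ell(F)+\varphi\big(t+d(F)\big).$$

**Lemma 2** *If the cost of a balanced set $F$ exceeds the minimum cost by at most $2\tau$, then $T\triangle F$ has approximation ratio $1+\varepsilon$.*

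***Proof*** For any balanced $F$ and $S=T\triangle F$ we have $e(S)=t+d(F)$ and $1-s(S)=\sum_{i\in F}|s_i-\lambda|$. Hence

$$\operatorname{cost}(F)=1-\sqrt\omega+\Big[\sqrt{\omega+e(S)^2}-s(S)\Big]+\tau|F|/k .$$

The bracket vanishes for an optimal $S$, and the last term lies in $[0,2\tau]$. For the given set, the bracket is therefore at most $4\tau$. This yields

$$s(S)^2-e(S)^2\ge\omega-8\tau-16\tau^2\ge\omega(1-12\tau)\ge\omega/(1+\varepsilon).\qquad\square$$

Since $\operatorname{cost}(\emptyset)\le k^{-2}$, the set $T$ is good enough if $k\ge N$. From now on let $k<N$, and put $D=2/k$. The notation $\mathcal O^*(\cdot)$ hides factors $2^{\mathcal O(\sqrt{\log N})}$.

**Lemma 3** *In time $\mathcal O(n\log n)+\mathcal O^*(N^{3/2})$ one can select $\mathcal O(N^{3/2})$ items, all with $|d_i|\le D$, such that restricting $F$ to these items raises the minimum cost by at most $\tau$.*

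***Proof*** Items with $\ell_i>k^{-2}$ occur in no set of minimum cost and are dropped. The others satisfy $|d_i|\le s_i\le\lambda+k^{-2}\le D$. Take a grid on $[-2D,2D]$ with $\mathcal O(N/\sqrt k)$ points and spacing at most $\sqrt{\tau/(2k)}$. For each grid point $x$ and each sign of $c_i$, select the $2k$ items of this sign with smallest $\ell_i+2(x-d_i)^2$, or all of them if there are fewer.

Let $F$ be balanced with cost at most $k^{-2}+\tau\le D^2$, and let $i\in F$ be unselected. Put $p=-\varphi'(t+d(F))/2$, so $|p|\le D$ by (2). There is a grid point $x=d_i+p/2+\beta$ with $4\beta^2\le\tau/(2k)$. Some item $i'\notin F$ with $c_{i'}=c_i$ was selected for $x$. With $h=d_{i'}-d_i$, this gives

$$\ell_{i'}-\ell_i-2ph\le4\beta h-2h^2.$$

By (2), exchanging $i$ for $i'$ raises the cost by at most $4\beta h-h^2\le4\beta^2$. Starting from a set of minimum cost, at most $2k$ exchanges are needed.

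After subtracting $2x^2$, the functions to be compared are linear in $x$. Sort them by slope, build a balanced binary tree on them, and store the lower envelope of every subtree. This takes time $\mathcal O(n\log n)$. For a given $x$, keep a heap of subtrees ordered by their minima at $x$. Repeatedly report the lowest line and replace its subtree by the $\mathcal O(\log n)$ subtrees hanging off the path to it. This takes time $\mathcal O(k\log^2n)$ per grid point and $\mathcal O(N^{3/2}\log^2n)$ in total. The last bound is $\mathcal O(n)$ if $n\ge N^2$ and $\mathcal O^*(N^{3/2})$ otherwise. □

## 4 Merging lists

In this section $L=\lceil\sqrt{\log_2N}\rceil$. All list sizes and all parameters $C,R,M,P,U$ are assumed to be at most $N^{\mathcal O(1)}$.

### 4.1 Convolution of block-structured weights

Let $B\ge2$ be an integer with $B=\mathcal O^*(1)$, and put $\Delta_j=1000B^{2j}$. A *site* is an integer $x$ together with a label $c(x)\in\mathbb Z$. We write $x^{(j)}$ for the site with the same label at $B^j\lfloor x/B^j\rfloor$. For $0\le j\le L$, the *$j$-key* of $x$ is the vector

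$$\big(c(x),\ \lfloor x/B^L\rfloor,\ x_{L-1},\dots,x_j\big),\qquad\text{where }x_i=(x^{(i)}-x^{(i+1)})/B^i .$$

The *$j$-blocks* of a set of sites are its classes of equal $j$-key.

Consider two sets $\mathcal X,\mathcal Y$ of sites with integer weights $w$. A pair $(x,y)\in\mathcal X\times\mathcal Y$ has weight $w(x)+w(y)$. Its $j$-key is the vector sum of the two $j$-keys, without carries. Let $\mu_j(Z)$ be the minimum weight of a pair with $j$-key $Z$. A pair is *stable* if, for $j=1,\dots,L$, its weight is at most $\mu_j(Z)+\Delta_j$, where $Z$ is its $j$-key.

**Lemma 4** *Suppose that each of $\mathcal X$ and $\mathcal Y$ has the following properties.*

1. *All sites satisfy $|c(x)|\le C$ and $|x|\le R$, where $C\ge1$ and $R\ge B^L$.*
2. *There are at most $M/B^L$ blocks of level $L$.*
3. *All weights lie in $[0,\Delta_L]$, and weights in a common $j$-block differ by at most $\Delta_j$.*

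*Then one can compute, in expected time $\mathcal O^*(M\sqrt{CR})$, a set of $\mathcal O^*(M\sqrt{CR})$ pairs that contains, for the 0-key of each stable pair, a pair of minimum weight with this key. The output is always correct.*

***Proof*** Put $V=CR$ and $Q=M/\sqrt V$, so that $VQ=M^2/Q=M\sqrt V$. Each set has at most $M/B^j$ blocks of level $j$. The keys of each level lie in a box with $\mathcal O^*(V)$ integer points. We output at most one pair per 0-key, hence $\mathcal O^*(\min\{M^2,V\})=\mathcal O^*(M\sqrt V)$ pairs.

If $Q\le5\Delta_1$, inspect all pairs in time $\mathcal O^*(M^2)=\mathcal O^*(M^2/Q)$. Otherwise choose a prime $q\in[Q,2Q]$ uniformly at random.

Add a level $L+1$ with one key and one block per set. Every key $Z$ of level $j\le L$ then has a parent $Z^+$ at level $j+1$. Give each block the minimum weight of its sites. Then $\mu_j(Z)$ is the minimum weight of a pair of $j$-blocks with key $Z$, and $\mu_j(Z)\ge\mu_{j+1}(Z^+)$.

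Call the key of level $L+1$ *live*. Call a $j$-key $Z$ live if $Z^+$ is live and $\mu_j(Z)\le\mu_{j+1}(Z^+)+\Delta_{j+1}$. All keys of a stable pair are live; for $j=L$ this follows from $2\Delta_L\le\Delta_{L+1}$.

The *excess* of a pair of $j$-blocks with live key $Z$ is its weight minus $\mu_j(Z)$. Let $E_j$ consist of those pairs with live key whose excess is within $3\Delta_j$ of a nonzero multiple of $q$. Liveness and excess do not depend on $q$. A nonzero integer of size $N^{\mathcal O(1)}$ is divisible by $q$ with probability $\mathcal O^*(1/Q)$. Therefore

$$\mathbb E|E_j|=\mathcal O^*\big((M/B^j)^2\Delta_j/Q\big)=\mathcal O^*(M^2/Q)\qquad(0\le j\le L).$$

For $j=L,\dots,0$ we compute the live $j$-keys, their values $\mu_j$, and $E_j$.

**Case 1** $5\Delta_{j+1}\ge Q$

Inspect all pairs of $j$-blocks. There are at most $(M/B^j)^2=\mathcal O^*(M^2/Q)$ of them.

**Case 2** $5\Delta_{j+1}<Q$

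The set $E_{j+1}$ is known; if $j=L$, it is empty. One fast polynomial multiplication counts, in time $\mathcal O^*(VQ)$, the pairs of $j$-blocks for every key and every residue of the weight modulo $q$.

Let $Z^+$ be live, and let $z$ be an integer with $0\le z-\mu_{j+1}(Z^+)\le\Delta_{j+1}$. Suppose a pair with key $Z$ has weight $z+hq$ for an integer $h\ne0$. Its parent pair is lighter by an amount in $[0,2\Delta_{j+1}]$, and thus lies in $E_{j+1}$. We scan the at most $B^2$ child pairs of each member of $E_{j+1}$ and subtract these false matches. This leaves the exact number of pairs with key $Z$ and weight $z$, for all such $Z$ and $z$. These numbers determine the live $j$-keys and their values $\mu_j$.

For a live key, passing to the parent pair changes the excess by at most $2\Delta_{j+1}$. As $3\Delta_j+2\Delta_{j+1}\le3\Delta_{j+1}$, every member of $E_j$ is a child of a member of $E_{j+1}$. A second scan therefore yields $E_j$.

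It remains to find minimum pairs at level 0, where Case 2 applies. Sample each site of $\mathcal X$ with probability $2^{-i}$. Repeat the counting step for the pairs with a sampled first site, once as before and once with each pair counted with the index of its first site as multiplicity. False matches are again removed using $E_1$. If exactly one minimum pair of a live key remains, this reveals its first site and hence the pair. Distinct pairs with the same 0-key have distinct first sites, so this happens with constant probability for a suitable $i\le\log_2M+1$. Trying all $i$, an expected number of $\mathcal O(\log N)$ rounds settles all live keys. □

### 4.2 Supported pairs

A *list* is a finite collection of records $\xi$ with an integer $c(\xi)$ and rationals $d(\xi),\ell(\xi)$. These values extend additively to pairs $\pi=(\xi,\eta)\in X\times Y$ from two lists. Fix $0<\alpha\le1/6$. For pairs with $c(\pi')=c(\pi)$ and for $p\in\mathbb R$, define

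$$\operatorname{loss}_p(\pi,\pi')=\ell(\pi')-\ell(\pi)-2ph+\alpha h^2,\qquad h=d(\pi')-d(\pi).$$

The pair $\pi$ is *$p$-supported* if this is nonnegative for all such $\pi'$. A *tile of length $P$* is a set of records with equal $c$ whose $d$-values lie in an interval of length $P$.

**Lemma 5** *Let $C\ge1$ and $R\ge P\ge1$. Suppose that all records of $X$ and $Y$ satisfy $|c|\le C$, $|d|\le R$ and $0\le\ell\le P^2$, and that each list is covered by $U$ tiles of length $P$. In expected time $\mathcal O^*(|X|+|Y|+UP\sqrt{CR})$ one can compute $\mathcal O^*(UP\sqrt{CR})$ pairs that always have the following property. For every $|p|\le P$ and every $p$-supported pair $\pi$, some computed pair $\pi'$ satisfies $c(\pi')=c(\pi)$ and $\operatorname{loss}_p(\pi,\pi')\le4$.*

***Proof*** **Step 1: construction.** Let $B=\lceil(P+1)^{1/L}\rceil$, so $P+1\le B^L=\mathcal O^*(P)$. For each $\xi\in X$, take the interval $[iB^L,(i+1)B^L)$ containing $d(\xi)$, together with its two neighbours. Create all sites with label $c(\xi)$ in these intervals. This gives at most $4U$ blocks of level $L$. For each site compute

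$$\operatorname{env}(x)=\min\{\ell(\xi)+(x-d(\xi))^2:\xi\in X,\ c(\xi)=c(x)\},$$

a minimizer $\xi_x$, and $\sigma(x)=x-d(\xi_x)$. This requires one lower envelope of lines per label. We have $0\le\operatorname{env}(x)\le5B^{2L}$ and hence $|\sigma(x)|\le3B^L$. The list $Y$ is treated in the same way, with minimizers $\eta_y$.

For $j=1,\dots,L$, partition $\mathbb R$ into half-open intervals of length $\gamma_j=160B^j$, with a breakpoint either at $0$ or at $\gamma_j/2$. Let $r_j(\sigma)$ be the midpoint of the interval containing $\sigma$. For each of the $2^L$ choices of partitions, define

$$\Phi(x,\sigma)=2\sum_{j=1}^Lr_j(\sigma)\big(x^{(j-1)}-x^{(j)}\big),$$

$$\hat w(x)=\operatorname{env}(x)-\Phi(x,\sigma(x)),\qquad w(x)=\lfloor\hat w(x)\rfloor+200B^{2L}.$$

Call $x$ *regular* if $r_j(\sigma(x))=r_j(\sigma(x^{(j)}))$ for all $j$. Apply Lemma 4 to the regular sites, with $M=4UB^L$ and with $R+2B^L$ in place of $R$. For every returned pair $(x,y)$, output $(\xi_x,\eta_y)$.

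**Step 2: Lemma 4 applies.** Since $|\Phi(x,\sigma(x))|\le166B^{2L}$, all weights lie in $[0,\Delta_L]$.

Let $x,x'$ be regular sites in one $j$-block, $j\ge1$. Then $r_i(\sigma(x))=r_i(\sigma(x'))$ for all $i\ge j$. Let $r$ be the common value for $i=j$. The terms of $\Phi$ with index above $j$ agree for the two sites. For $x$, the other terms sum to $2r(x-x^{(j)})$ up to an error of $2\gamma_jB^j$, and likewise for $x'$. Using $\xi_x$ as a candidate at $x'$ gives

$$\operatorname{env}(x')\le\operatorname{env}(x)+2\sigma(x)(x'-x)+(x'-x)^2 .$$

Together with the symmetric inequality, this shows

$$|\operatorname{env}(x')-\operatorname{env}(x)-2r(x'-x)|\le\gamma_jB^j+B^{2j}.$$

Thus $|w(x)-w(x')|\le5\gamma_jB^j+B^{2j}+1\le\Delta_j$. The bounds on time and output size follow.

**Step 3: a supported pair gives regular sites.** Let $\pi=(\xi,\eta)$ be $p$-supported with $|p|\le P$. Consider a choice of partitions in which, for every $j$, the point $p$ has distance at least $\gamma_j/4$ from the breakpoints. Let $x$ and $y$ be integers nearest to $d(\xi)+p$ and $d(\eta)+p$, with labels $c(\xi)$ and $c(\eta)$. Both sites were created in Step 1.

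For any site $x'$ of $X$ with label $c(\xi)$, put $\beta=x'-d(\xi)-p$ and $u=\sigma(x')-p$. Then $d(\xi_{x'})-d(\xi)=\beta-u$, and

$$-\tfrac13(\beta^2+u^2)\le\ell(\xi_{x'})-\ell(\xi)-2p(\beta-u)\le\beta^2-u^2 .$$

The left inequality follows from $\operatorname{loss}_p(\pi,(\xi_{x'},\eta))\ge0$, and the right one from the minimality of $\xi_{x'}$. Hence $u^2\le2\beta^2$. For $x'\in\{x,x^{(j)}\}$ we have $|\beta|\le B^j$, so $|u|<\gamma_j/4$ and $r_j(\sigma(x'))=r_j(p)$. Thus $x$ is regular, and so is $y$.

**Step 4: weights bound the loss.** Let $(x',y')$ be any pair of sites with label sum $c(\pi)$, and let $\pi'=(\xi_{x'},\eta_{y'})$. Put

$$u_1=\sigma(x')-p,\quad u_2=\sigma(y')-p,\quad W=u_1^2+u_2^2,\quad\zeta=x'+y'-d(\pi)-2p .$$

Then $h=d(\pi')-d(\pi)=\zeta-u_1-u_2$, so $\alpha h^2\le(\zeta^2+W)/2$. Expanding the squares in $\operatorname{env}$ gives

$$\begin{aligned}\Psi&:=\operatorname{env}(x')+\operatorname{env}(y')-\ell(\pi)-2p^2-2p\zeta\\&=\ell(\pi')-\ell(\pi)-2ph+W\ \ge\ \operatorname{loss}_p(\pi,\pi')+W/2-\zeta^2/2 .\end{aligned}\tag{4}$$

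The term $W/2$ pays for evaluating $\Phi$ at the wrong slope. Indeed, if $r_j(\sigma(x'))\ne r_j(p)$, then $\gamma_j\le4|u_1|$, and the two midpoints differ by at most $|u_1|+\gamma_j\le5|u_1|$. If $J$ is the largest such index, then

$$|\Phi(x',\sigma(x'))-\Phi(x',p)|\le10|u_1|B^J\le u_1^2/4 .$$

If there is no such index, the difference is zero. The same holds for $y'$. Define

$$\Theta(x',y')=\ell(\pi)+2p^2+2p\zeta-\Phi(x',p)-\Phi(y',p).$$

Then $\hat w(x')+\hat w(y')$ differs from $\Theta(x',y')+\Psi$ by at most $W/4$. By (4),

$$\hat w(x')+\hat w(y')\ge\Theta(x',y')+\operatorname{loss}_p(\pi,\pi')-\zeta^2/2 .\tag{5}$$

For the pair $(x,y)$ itself we have $|\zeta|\le1$, and using $\xi,\eta$ as candidates in $\operatorname{env}$ gives $\Psi\le1/2$. Then (4) gives $W\le2$, so

$$\hat w(x)+\hat w(y)\le\Theta(x,y)+1 .\tag{6}$$

**Step 5: stability.** Up to an additive constant, $\Theta(x',y')$ equals

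$$2p\big(x'^{(L)}+y'^{(L)}\big)+2\sum_{i=1}^L\big(p-r_i(p)\big)\,(x'_{i-1}+y'_{i-1})\,B^{i-1}.$$

It therefore depends only on the 0-key of the pair. If $(x',y')$ has the same $j$-key as $(x,y)$, where $j\ge1$, then only the terms with $i\le j$ can differ. In that case

$$|\Theta(x',y')-\Theta(x,y)|\le2\gamma_jB^j,\qquad|\zeta|\le2B^j .$$

Since the loss is nonnegative, (5) and (6) give

$$w(x')+w(y')\ge w(x)+w(y)-322B^{2j}-3.$$

Hence $(x,y)$ is stable, and Lemma 4 returns a pair $(x',y')$ with the same 0-key and no larger weight. The two pairs have the same $\Theta$ and the same $\zeta$. Rounding the weights accounts for at most 2, so (5) and (6) yield $\operatorname{loss}_p(\pi,\pi')\le1+2+1/2\le4$. □

## 5 Approximation algorithm

We work with the items selected in Lemma 3. Let $G$ be the minimum cost of a balanced set of these items. If $\emptyset$ attains this minimum, then $T$ is good enough. Otherwise $\tau/k\le G\le k^{-2}$. The algorithm tries all powers $g$ of 4 in $[\tau/k,D^2]$. One of them satisfies $g/4<G\le g$, and we call it *correct*.

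For each $g$, set

$$\delta=\min\{\tau,g\},\qquad m=2k\delta/\tau,\qquad\text{so that}\quad 2\le m\le 2k,\quad mD/\sqrt\delta\le4N.\tag{7}$$

Since $\ell_i\ge\tau/k$, a balanced set of cost at most $g$ has at most $m$ items. By (1) and (3), every balanced $F$ with cost at most $2g$ satisfies

$$|t+d(F)|\le3D,\qquad|d(F)|\le4D.\tag{8}$$

Let $\Lambda$ be the smallest power of 2 above $C_0\log N$, for a sufficiently large absolute constant $C_0$. Put

$$H_0=\lceil\log_2m\rceil,\quad H=H_0+2\log_2\Lambda,\quad\rho_j=\big\lceil8\Lambda\big(1+\sqrt{m/2^j}\big)\big\rceil,\quad\nu=6\Lambda/\sqrt\delta .$$

Then $H<\Lambda$.

We build a random tree of depth $H$, in which each node $v$ holds a set $I_v$ of items. The root holds all items. An inner node sends each of its items to one of two children, independently and uniformly. Below each node of depth $H_0$, the construction is carried out in $\Lambda$ independent *trials*, so these nodes have $\Lambda$ pairs of children.

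A node $v$ of depth $j$ receives a list $\mathcal F_v$ of sets $X\subseteq I_v$ with

$$|c(X)|\le\rho_j,\qquad|d(X)|\le\rho_jD,\qquad\ell(X)\le2g.\tag{9}$$

Each set is stored by pointers to its two parts, its totals of $c,d,\ell$, and the changes it causes in $a(T)$ and $b(T)$.

### 5.1 Rigid and flexible sets

The *scales* at depth $j$ are the numbers $u=2^i\sqrt g/4$, for integers $i\ge0$, with $u\le10\rho_jD$. There are at least one and at most $\Lambda$ of them.

Let $K\ge1$ be a power of 2. A set $X\in\mathcal F_v$ is *$K$-cheap* if $\ell(X)\le2g/K$. A $K$-cheap set $X$ is *$K$-flexible* if, for every scale $u$ and each of the two signs, there is a $K$-cheap *neighbour* $X'\in\mathcal F_v$ with

$$c(X')=c(X),\qquad16\Lambda u/K<\pm\big(d(X')-d(X)\big)\le u .$$

It is *$K$-rigid* if it is $K$-cheap but not $K$-flexible. No set is $K$-flexible for $K\le16\Lambda$. In particular, every member of $\mathcal F_v$ is 1-rigid.

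The algorithm merges $K$-rigid sets with an error proportional to $1/K$. The next lemma bounds the time this takes, and the one after it bounds the total error.

**Lemma 6** *The $K$-rigid sets of a list at depth $j$ are covered by $\mathcal O(\Lambda^2\rho_j^2D/\sqrt g)$ tiles of length $\sqrt g/K$.*

***Proof*** Fix a value of $c$, a scale $u$ and a sign. Consider the $K$-cheap sets with this $c$ that lack the corresponding neighbour. If two of them differ in $d$ by at most $u$, they differ by at most $16\Lambda u/K$, since otherwise one would be the missing neighbour of the other.

Cover $[-\rho_jD,\rho_jD]$ by $\mathcal O(\rho_jD/u)$ intervals of length $u$. In each interval, these sets fit into $\mathcal O(\Lambda u/\sqrt g)$ tiles. Summing over the $\mathcal O(\Lambda\rho_j)$ choices proves the claim. □

**Lemma 7** *Let $g$ be correct. Consider nodes $v$ of depth $j$ with pairwise disjoint item sets, and sets $F_v\in\mathcal F_v$ whose union $F$ is balanced and has cost at most $2g$. Then at most $4K$ of the sets $F_v$ are not $K$-rigid.*

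***Proof*** Since $\ell(F)\le2g$, fewer than $K$ of the sets are not $K$-cheap. Suppose that more than $3K$ are $K$-flexible. Then $K>16\Lambda\ge128$. We construct a balanced set of cost below $G$.

Consider the vectors $z$ with entries $z_v\in[0,1]$ for which the four sums

$$\sum_vz_vc(F_v),\qquad\sum_vz_vd(F_v),\qquad\sum_vz_v\ell(F_v),\qquad\sum_{F_v\ K\text{-flexible}}z_v$$

have the same values as for $z\equiv1/32$. A vertex $z$ of this polytope has at most four fractional entries. Let $F'$ be the union of the $F_v$ with $z_v=1$. It contains at least $3K/32-4\ge K/16$ flexible parts. By (8) and (9),

$$|c(F')|\le4\rho_j,\qquad|d(F')|\le D/8+4\rho_jD.$$

Give each item of a fractional part $F_v$ the mass $z_v$. The mass-weighted sum of $c_i$ over these items is $-c(F')$. Hence those with sign opposite to $c(F')$ have total mass at least $|c(F')|$. As masses are at most 1, there are at least $|c(F')|$ such items. The $|c(F')|$ of them with smallest $\ell_i$ have total $\ell$-value at most the mass-weighted sum of $\ell_i$. Adding them to $F'$ gives a balanced set $F''$ with

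$$\ell(F'')\le\ell(F)/32\le g/16,\qquad|t+d(F'')|\le10\rho_jD .$$

Write $x=t+d(F'')$. While $|x|>\sqrt g/4$, take the scale $u$ with $u<|x|\le2u$. Replace a flexible part not used so far by a neighbour at scale $u$ that moves $x$ towards zero. The set stays balanced, $|x|$ decreases by more than $16\Lambda u/K$, and $\ell$ increases by at most $2g/K$.

Each scale is used at most $K/(16\Lambda)$ times, so the $K/16$ flexible parts suffice. By (3), the final cost is at most $g/16+g/8+g/16=g/4<G$, a contradiction. □

**Lemma 8** *Let $g$ be correct, and fix a balanced set $F^*$ of cost $G$. With probability at least $1-\tau$, one trial can be chosen below each node of depth $H_0$ such that the resulting binary tree has the following properties. Every leaf holds at most one item of $F^*$, and every node $v$ of depth $j$ satisfies*

$$|c(F^*\cap I_v)|\le\rho_j,\qquad|d(F^*\cap I_v)|\le(\rho_j-6H)D .$$

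***Proof*** Let $j\le H_0$. Both $c(F^*\cap I_v)$ and $d(F^*\cap I_v)/D$ are sums of independent terms bounded by 1, with total variance at most $m/2^j$. By (8), their means are at most 4 in absolute value. By Bernstein's inequality, each deviates from its mean by more than $\Lambda(1+\sqrt{m/2^j})$ with probability at most $2e^{-\Lambda}$. Otherwise the asserted bounds hold, since $H<\Lambda$.

A node of depth $H_0$ holds at most one item of $F^*$ in expectation, and more than $\Lambda$ with probability at most $1/\Lambda!$. If it holds at most $\Lambda$, the bounds hold for all its descendants. Each trial has $\Lambda^2$ leaves and then separates these items with probability at least $1/2$.

There are $\mathcal O(N)$ nodes of depth at most $H_0$. The total failure probability is thus $\mathcal O(N2^{-\Lambda})\le\tau$. □

### 5.2 The algorithm and its analysis

---

**Algorithm 1** Approximation scheme for RKP

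**Input:** coefficients $a,b$, capacity $k$, accuracy $\varepsilon$

1. Compute $T$ by Lemma 1. If $k\ge N$, return $T$.
2. Select items by Lemma 3.
3. For each power $g$ of 4 in $[\tau/k,D^2]$:
   1. Build the random tree. The list of a leaf consists of $\emptyset$ and those of its singletons that satisfy (9).
   2. For $j=H,\dots,1$, each node $v$ of depth $j-1$, each of its pairs of children, and $K=1,2,4,\dots,2^j$:
      - Take the $K$-rigid sets of the two child lists, with $\ell$ multiplied by $K\nu^2$ and $d$ multiplied by $3K\nu$.
      - Apply Lemma 5 to them with $\alpha=1/(9K)$ and $P=3\nu\sqrt g$.
      - Add the union of each returned pair to $\mathcal F_v$ if it satisfies (9) for depth $j-1$.
   3. Record $T\triangle F$ for every balanced $F$ in the list of the root.

**Output:** a set with largest $f$ among $T$ and the recorded sets

---

**Theorem 1** *For every instance of RKP and every $0<\varepsilon\le1$, Algorithm 1 returns a feasible set. With probability at least $1-\varepsilon/24$, this set has approximation ratio $1+\varepsilon$. The expected number of arithmetic operations is*

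$$\mathcal O(n\log n)+\varepsilon^{-3/4}\,2^{\mathcal O(\sqrt{\log(2/\varepsilon)})}.$$

***Proof*** All candidates are $k$-sets, so the output is feasible.

**Running time.** Consider a call of Lemma 5 for children of depth $j$. After scaling, $\ell\le2g\nu^2\le P^2$, and the tiles of Lemma 6 have length $P\ge1$. We may take $C=\rho_j$ and $R=3K\nu\rho_jD\ge P$.

Since $2^j=\mathcal O(\Lambda^2m)$, we have $\rho_j^2=\mathcal O^*(m/2^j)$. With (7) and $K\le2^j$, this gives

$$UP=\mathcal O^*(\rho_j^2D\nu)=\mathcal O^*(N/2^j),\qquad CR=3K\rho_j^2D\nu=\mathcal O^*(N).$$

Apart from reading its input, the call takes expected time $\mathcal O^*(N^{3/2}/2^j)$, and its output obeys the same bound. There are $\mathcal O^*(2^j)$ calls for depth $j$. By Lemma 3, the leaf lists have total size $\mathcal O^*(N^{3/2})$, and hence so do all lists together.

Each list is read $\mathcal O^*(1)$ times, and its rigid sets are found by sorting and binary search. Candidates are compared using the stored totals, and only the best one is reconstructed. As there are $\mathcal O(\log N)$ values of $g$, the total is $\mathcal O(n\log n)+\mathcal O^*(N^{3/2})$, where $N=\Theta(\varepsilon^{-1/2})$.

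**Approximation ratio.** We may assume that $k<N$ and that $\emptyset$ does not have cost $G$. Let $g$ be correct, and assume the event of Lemma 8. We work in the binary tree given there and transform $F=F^*$ into a member of the root list. We will see that the cost never exceeds $G+\delta\le2g$.

There is one pass for each $j=H,\dots,1$. At its start, $F\cap I_v\in\mathcal F_v$ for all nodes $v$ of depth $j$. For $j=H$ this holds by Lemma 8.

For a node $v$ of depth $j-1$, let $K(v)$ be the largest power of two $K\le2^j$ such that the parts of $F$ in both children are $K$-rigid. If $K(v)=K<2^j$, one of these parts is not $2K$-rigid. By Lemma 7,

$$|\{v:K(v)=K\}|\le8K.\tag{10}$$

For $K=2^j$ this holds trivially.

Process the nodes $v$ of depth $j-1$ from left to right, and let $K=K(v)$. Consider the pairs of $K$-rigid sets from the two child lists whose $c$-value is $c(F\cap I_v)$. Substitute for $F\cap I_v$ the pair $\pi$ among them that gives the smallest cost. The current parts form such a pair, so the cost does not increase.

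For the new $F$, put $p=-\varphi'(t+d(F))/2$. By (2), $|p|\le\sqrt{2g}$, and substituting another such pair $\pi'$ for $\pi$ changes the cost by at most

$$\ell(\pi')-\ell(\pi)-2ph+h^2,\qquad h=d(\pi')-d(\pi).$$

By the choice of $\pi$, this expression is nonnegative. Multiplied by $K\nu^2$, it equals $\operatorname{loss}_{p\nu/3}(\pi,\pi')$ in the scaled lists. So $\pi$ is $(p\nu/3)$-supported there, and $|p\nu/3|\le P$. Lemma 5 therefore returns a pair $\pi'$ whose substitution raises the cost by at most

$$\frac4{K\nu^2}=\frac{\delta}{9\Lambda^2K}.$$

We make this substitution. There are at most $\Lambda$ passes and at most $\Lambda$ values of $K$. By (10) and induction over the passes, the total increase is at most $8\delta/9$.

It remains to check that the new part $F\cap I_v$ satisfies (9), and so belongs to $\mathcal F_v$. Its $\ell$-value is at most $\operatorname{cost}(F)\le2g$. Substitutions preserve $c$, so its $c$-value is $c(F^*\cap I_v)$. In every pass so far, the substitutions inside $I_v$ were consecutive. Together they changed $d(F\cap I_v)$ by the same amount as $d(F)$, which is at most $6D$ by (8). Thus $d(F\cap I_v)$ differs from $d(F^*\cap I_v)$ by at most $6HD$, and Lemma 8 gives (9).

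After the last pass, $F$ is a balanced member of the root list with cost at most $G+\tau$. Lemmas 2 and 3 complete the proof. □

**Corollary 1** *Each of the following can be achieved with probability at least 0.95.*

1. *For every fixed $0<\gamma<4/3$, approximation ratio $1+n^{-\gamma}$ in expected time $\mathcal O(n\log n)$.*
2. *An optimal solution in expected time $\mathcal O(n\log n)+\mathrm{OPT}^{3/4+o(1)}$. If all profits are at most $p_{\max}$, this is at most $\mathcal O(n\log n)+(kp_{\max})^{3/2+o(1)}$.*

***Proof*** For the first claim take $\varepsilon=n^{-\gamma}$. For the second take $\varepsilon=1/(\bar a\bar b)$. By Lemma 1, $\mathrm{OPT}\le1/\varepsilon\le\frac43\mathrm{OPT}$. An integer value of at least $\mathrm{OPT}/(1+\varepsilon)>\mathrm{OPT}-1$ is optimal. □

### 5.3 Limits of further improvements

Consider three integer sequences indexed by $-r,\dots,r$, with entries in $[-r,r]$ and with consecutive entries differing by at most 1. The *bounded-difference convolution test* asks whether one entry can be chosen from each sequence such that the indices sum to zero and the entries have a positive sum. One convolution answers this question, so the algorithm of Chi et al. (2022) solves it in time $r^{3/2+o(1)}$.

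**Theorem 2** *Let $\gamma\ge1/2$. If RKP with $k=3$ can be approximated with ratio $1+\varepsilon$ in time $(n+\varepsilon^{-\gamma})^{1+o(1)}$, then the bounded-difference convolution test can be solved in time $r^{2\gamma+o(1)}$, with the same success probability.*

***Proof*** Assign the offsets $1$, $3$ and $-4$ to the three sequences. For an entry $y$ at index $i$ of the sequence with offset $o$, put $z=4ro+i$ and create an item with profits

$$4000r^2+y+200rz\qquad\text{and}\qquad4000r^2+y-200rz .$$

Both are positive, since $|z|\le17r$. With $\Gamma=12000r^2$, every 3-set satisfies

$$f(S)=(\Gamma+y(S))^2-40000r^2z(S)^2 .$$

If the answer to the test is yes, then $\mathrm{OPT}\ge(\Gamma+1)^2$.

If the answer is no, we claim that $y(S)\le|z(S)|$ for every 3-set. If $S$ uses all three sequences, then $z(S)$ is the sum of its indices. A total of $|z(S)|$ unit changes of the indices makes this sum zero, and each alters $y(S)$ by at most 1. If $S$ does not use all three sequences, its offsets sum to at least 2 in absolute value, so $|z(S)|\ge5r\ge y(S)$. As $z(S)$ is an integer, the claim gives

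$$f(S)\le\Gamma^2+(2\Gamma+1-40000r^2)\,z(S)^2\le\Gamma^2 .$$

An approximation with $\varepsilon=1/\Gamma$ separates the two cases, and $n=\mathcal O(r)$. □

***Remark 1*** Under this reduction, the exponent $3/4$ of Theorem 1 corresponds exactly to the exponent $3/2$ of Chi et al. Theorem 2 is not an unconditional lower bound, and we do not claim that either exponent is optimal.

## 6 Conclusion

Near the optimum of its relaxation, RKP consists of a linear cost and a penalty of bounded curvature. Exploiting this structure gives a randomized approximation scheme with expected running time $\mathcal O(n\log n)+(1/\varepsilon)^{3/4+o(1)}$ for every capacity $k$. Its constants are large, and we have not tested it computationally.

Two questions remain. The first is whether the same bound can be reached deterministically, which would require a replacement for the random tree. The second is whether Theorem 2 has a converse, so that every faster algorithm for bounded-difference convolution would give a faster scheme for RKP.
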